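# Exactly unbiased and efficient estimators for extreme value parameters and return levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Exactly unbiased estimators are constructed for the location, scale and tail parameters of the Generalized Extreme Value (GEV) and Generalized Pareto distributions, and for every return level. All three parameters are unknown, and the estimators respect changes of location and scale. For the GEV, four observations suffice for the tail parameter at every $\xi$. Ten suffice for any return level, however remote, at every $\xi<1$, and any other upper limit on $\xi$ is met by a larger fixed sample. The estimators can be chosen to attain the information bound asymptotically at every real $\xi$. A complete basis is also found for the unbiased log-spacing estimators of the GEV tail parameter.

## 1 Introduction

Threshold exceedances are usually modelled by the Generalized Pareto Distribution (GPD), and block maxima by the GEV. An observation from either family can be written

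$$X=\mu+\sigma Q_\xi(Z),\qquad Q_\xi(z)=\frac{e^{\xi z}-1}{\xi},\quad Q_0(z)=z,$$

with $Z$ standard exponential for the GPD and standard Gumbel for the GEV. The quantity wanted in applications is the return level, exceeded with probability $1/T$:

$$x_T=\mu+\sigma Q_\xi(z_T),\qquad z_T=\log T\ \text{ (GPD)},\qquad z_T=-\log\{-\log(1-1/T)\}\ \text{ (GEV)}.$$

Let $X_1>\dots>X_N$ be the order statistics of an independent sample, and $Z_1>\dots>Z_N$ the corresponding values of $Z$. McRobie (2013a) found a set of 'elemental' estimators which are exactly unbiased for the GPD tail parameter. The first of them is

$$L=\log\frac{(X_1-X_2)^2}{(X_1-X_3)(X_2-X_3)}. \tag{1}$$

The same construction leaves a residual bias in the GEV (McRobie, 2013b), and it says nothing about $\mu$, $\sigma$ or $x_T$. This paper shows that all of these can be estimated without bias in both families, at no asymptotic cost in variance.

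**Theorem.** *Let the sample come from the GPD or the GEV, with $\mu,\sigma,\xi$ unknown. Let $g$ be an entire function, real on the real axis.*

*(a) The quantity $\theta=g(\xi)$ has a location- and scale-invariant estimator which is unbiased for every real $\xi$, provided $N\ge3$ (GPD) or $N\ge8$ (GEV). For $\theta=\xi$ in the GEV, $N\ge4$ suffices.*

*(b) Let $c$ be real and $K\ge1$ an integer. The quantity $\theta=c\mu+\sigma g(\xi)$ has an estimator which is unbiased for every $\xi<K$, provided $N\ge\max(4,K+1)$ (GPD) or $N\ge2K+8$ (GEV). It is equivariant: $\hat\theta(aX+b)=a\hat\theta(X)+cb$ for $a>0$.*

*(c) The estimators $\hat\theta_N$ in (a) and (b) can be chosen so that, at every $(\mu,\sigma,\xi)$,*

$$N\,\mathbb E(\hat\theta_N-\theta)^2\to V,\qquad \sqrt N(\hat\theta_N-\theta)\xrightarrow{d}\mathcal N(0,V),$$

*where $V$ is the Cramér–Rao bound defined in Section 6.*

Part (b) covers $\mu$, $\sigma$ and every $x_T$, and its sample size does not depend on $T$. Some upper limit on $\xi$ is unavoidable there, because no nonzero equivariant statistic has a mean when $\xi\ge N$ (Appendix 3).

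The simplest of the new estimators is

$$\hat\xi=\frac1{6\log2}\,\log\frac{(X_1-X_2)^3(X_1-X_3)}{(X_1-X_4)(X_2-X_3)(X_2-X_4)(X_3-X_4)}. \tag{2}$$

For a GEV sample of size four its mean is exactly $\xi$, whatever the parameters.

## 2 Other estimators

Maximum likelihood is asymptotically efficient for $\xi>-1/2$ and non-regular otherwise (Smith, 1985; Bücher and Segers, 2017). It is biased in finite samples. Analytic corrections remove the term of order $1/N$, as in Giles et al. (2016) for the GPD. Probability-weighted moments (Hosking et al., 1985; Hosking and Wallis, 1987) are themselves unbiased, but the resulting estimates of $\xi$ and $x_T$ are nonlinear functions of them and lose that property.

Estimators based on log-spacings go back to Pickands (1975) and were generalized by Segers (2005). The closest earlier results are those of McRobie (2013a,b), and of Oorschot et al. (2023), who use (1) as the kernel of a U-statistic, prove it unbiased for the GPD and establish asymptotic normality. No exactly unbiased estimator appears to have been given for the GEV tail parameter, or for return levels in either three-parameter family.

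Only samples from the pure families are considered. The bias caused by using them as approximations within a domain of attraction (see, for example, Cai et al., 2013) is a separate matter. So is the matching of exceedance probabilities studied by McRobie (2013c).

Several classical ideas are used below. One is the comparison of experiments by a parameter-free randomization (Blackwell, 1953). Others are variance reduction by unbiased estimators of zero (Lehmann and Scheffé, 1950) and adaptation by sample splitting (Bickel, 1982). Section 5 compares logarithmic size before and after aggregation, a device used for the index of a sum-stable law by Fan (2006), among others.

## 3 Functions of an elemental

The unbiasedness of $L$ turns out to be the first moment of an identity in distribution.

**Proposition 1.** *For a GPD sample with $N\ge3$ and any real $\xi$,*

$$L\overset d=\xi\mathcal E+\varepsilon .$$

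*Here $\mathcal E$ is standard exponential and $\varepsilon$ is independent of it, with the parameter-free law*

$$m(s):=\mathbb Ee^{s\varepsilon}=\frac{\Gamma(1+2s)\Gamma(1-s)}{\Gamma(1+s)},\qquad -\tfrac12<\operatorname{Re}s<1 .$$

In particular $L$ has mean $\xi$ and variance $\xi^2+2\pi^2/3$. More usefully, $e^{sL}/m(s)$ is unbiased for $1/(1-s\xi)$, and Cauchy's formula builds other functions of $\xi$ from these.

Let $\mathcal A$ be the class of functions which are real on the real axis and analytic outside $\{iy:|y|\ge y_0\}$ for some $y_0>0$. It contains every $g$ in the Theorem. For $g\in\mathcal A$ define

$$h_g(y)=\frac1{2\pi i}\oint\frac{g(1/s)\,e^{sy}}{s\,m(s)}\,ds. \tag{3}$$

The contour runs anticlockwise around the rectangle $|\operatorname{Re}s|\le\delta$, $|\operatorname{Im}s|\le1+1/y_0$. The value is real and is the same for all $\delta\in(0,1/2)$. For example, $g=\xi$ gives $h_g(y)=y$, and $g=\xi^2$ gives $h_g(y)=y^2/2-\pi^2/3$.

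**Proposition 2.** *For a GPD sample with $N\ge3$, $\mathbb E\,h_g(L)=g(\xi)$ for all $g\in\mathcal A$ and all real $\xi$.*

Both propositions are proved in Appendix 1.

The main step is the passage to the GEV. The shape of the top three points of a GEV sample is distributed as a signed mixture of GPD-like laws, indexed by integers $p,q\ge1$. Each component can be produced from the true GPD law by a Markov operator $M_{pq}$ which does not involve $\xi$. GEV expectations are therefore GPD expectations transformed by a fixed operator. With eight observations the leading component outweighs all the others together, so this operator can be inverted.

**Proposition 3.** *With $M_{pq}$ as defined in Appendix 2, put*

$$M=\sum_{(p,q)\ne(1,1)}\binom{p+q-1}{p}\Bigl(-\frac16\Bigr)^{p+q-2}M_{pq},\qquad H_g=\frac9{14}\sum_{j=0}^\infty(-M)^jh_g . \tag{4}$$

*For $g\in\mathcal A$ the series converges locally uniformly. For a GEV sample of size eight, $\mathbb E\,H_g(L)=g(\xi)$ for all real $\xi$.*

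A larger sample is handled by averaging over its subsets of size eight.

## 4 Return levels

Location and scale are now supplied by linear statistics independent of $L$. Their means involve unwanted functions of $\xi$, which Propositions 2 and 3 can cancel exactly.

For the GPD with $N\ge4$, the pair $(X_{N-1},X_N)$ is independent of $L$, because exponential spacings are independent. For $\xi<N-1$,

$$\mathbb EX_N=\mu+\frac\sigma{N-\xi},\qquad \mathbb E(X_{N-1}-X_N)=\frac{N\sigma}{(N-\xi)(N-1-\xi)} .$$

Hence

$$\hat\theta=cX_N+(X_{N-1}-X_N)\,h_G(L),\qquad G(\xi)=\frac{N-1-\xi}{N}\{(N-\xi)g(\xi)-c\}, \tag{5}$$

has mean $c\mu+\sigma g(\xi)$. This proves part (b) for the GPD.

For the GEV, compute $L$ from eight observations and let $Y,Y'$ be two others. For $\xi<1$,

$$\mathbb EY=\mu+\sigma\frac{\Gamma(1-\xi)-1}{\xi},\qquad \mathbb E|Y-Y'|=2\sigma\Gamma(1-\xi)\frac{2^\xi-1}\xi .$$

Hence

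$$\hat\theta=c\,\frac{Y+Y'}2+|Y-Y'|\,H_G(L),\qquad G(\xi)=\frac{\{c+\xi g(\xi)\}/\Gamma(1-\xi)-c}{2(2^\xi-1)}, \tag{6}$$

has mean $c\mu+\sigma g(\xi)$. The function $G$ lies in $\mathcal A$, since its singularity at zero is removable and all other zeros of $2^\xi-1$ are imaginary. For the return level $x_T$, take $c=1$ and $c+\xi g(\xi)=e^{\xi z_T}$.

This proves the case $K=1$. The case $K\ge2$, in which the observations need not have a mean, is proved in Appendix 3.

## 5 Log-spacings and completeness

For the GEV tail parameter itself there is a more direct construction. Let $a,b\ge1$ with $a+b\le N$. Consider all disjoint subsets $A,B$ of the sample, of sizes $a,b$, with $\max A>\max B$. Let $S_{ab}$ be the average of $\log(\max A-\max B)$ over these. Counting the subsets gives

$$S_{ab}=\sum_{I<J}\frac{\binom{N-J}{b-1}\binom{N-I-b}{a-1}}{\binom N{a+b}\binom{a+b-1}b}\,\log(X_I-X_J),$$

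where $\binom nr=0$ for $n<r$.

The mean of $S_{ab}$ is the mean log-difference of two independent block maxima, given that the first is the larger. Multiplying both block sizes by $k$ shifts both Gumbel variables by $\log k$, in distribution. This preserves their order and multiplies the difference of the maxima by $k^\xi$. Consequently each

$$\hat\xi_{abk}=\frac{S_{ka,kb}-S_{ab}}{\log k},\qquad k\ge2,\quad k(a+b)\le N, \tag{7}$$

is invariant and unbiased for every $\xi$. Equation (2) is the case $N=4$, $a=b=1$, $k=2$. This completes part (a).

**Proposition 4.** *The estimators (7) with $a,b$ coprime are linearly independent. A linear combination of log-spacings is unbiased for the GEV tail parameter at all parameter values if and only if it is a unit-sum combination of them.*

The proof is in Appendix 4. The basis has $\binom N2-\sum_{n=2}^N\varphi(n)$ members, where $\varphi$ is Euler's totient. It is empty for $N=3$, so no choice of weights could have removed the bias of the three-point estimator in McRobie (2013b). For $N=4$ its only member is (2).

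## 6 Efficiency and optimality

Some endpoints can be estimated faster than $N^{-1/2}$, and the information bound must allow for this. Define the *reference family* through a parameter point by holding fixed

- the lower endpoint $\mu$, in the GPD;
- the upper endpoint $\mu-\sigma/\xi$, in either model, if $\xi\le-1/2$.

For the GEV with $\xi>-1/2$ nothing is held fixed. Let $\mathcal I$ be the Fisher information per observation in the reference family, and put

$$V=\nabla\theta^{\mathsf T}\,\mathcal I^{-1}\nabla\theta .$$

For $\theta=\xi$ in the GPD, $V=(1+\xi)^2$ when $\xi>-1/2$ and $V=\xi^2$ otherwise. In the GEV it is the usual maximum likelihood variance when $\xi>-1/2$, and $6\xi^2/\pi^2$ otherwise.

An estimator unbiased in the full family is unbiased in the reference family. If its second moment is locally bounded, its variance is therefore at least $V/N$. The limit in part (c) is thus the best possible.

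The proof, in Appendix 5, uses the differences of unbiased log-spacing estimators. These have mean zero at every parameter value, so multiples of them can be subtracted from $\hat\theta$ without creating bias. They are numerous enough to remove all first-order variation except that along the scores. The best multiples depend on the parameters, and estimating them from a small separate part of the sample keeps the bias at zero.

## 7 Summary

The three parameters and all return levels of the GEV and the GPD have been shown to possess exactly unbiased, equivariant estimators, which can be made asymptotically efficient at every $\xi$. The unbiased log-spacing estimators of the GEV tail parameter have been classified.

The sample sizes in the Theorem are not claimed to be minimal. Nor is any claim made about small-sample variance: the estimators (5) and (6) may be very variable, and the proof of part (c) gives no rate of approach to the bound.

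## References

Bickel, P. J., 1982. On adaptive estimation. Ann. Statist. 10, 647–671.

Blackwell, D., 1953. Equivalent comparisons of experiments. Ann. Math. Statist. 24, 265–272.

Bücher, A., Segers, J., 2017. On the maximum likelihood estimator for the Generalized Extreme-Value distribution. Extremes 20, 839–872.

Cai, J.-J., de Haan, L., Zhou, C., 2013. Bias correction in extreme value statistics with index around zero. Extremes 16, 173–201.

Fan, Z., 2006. Parameter estimation of stable distributions. Comm. Statist. Theory Methods 35, 245–255.

Giles, D. E., Feng, H., Godwin, R. T., 2016. Bias-corrected maximum likelihood estimation of the parameters of the generalized Pareto distribution. Comm. Statist. Theory Methods 45, 2465–2483.

Hájek, J., 1972. Local asymptotic minimax and admissibility in estimation. Proc. Sixth Berkeley Symp. 1, 175–194.

Helmer, O., 1940. Divisibility properties of integral functions. Duke Math. J. 6, 345–356.

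Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293–325.

Hosking, J. R. M., Wallis, J. R., 1987. Parameter and quantile estimation for the generalized Pareto distribution. Technometrics 29, 339–349.

Hosking, J. R. M., Wallis, J. R., Wood, E. F., 1985. Estimation of the generalized extreme-value distribution by the method of probability-weighted moments. Technometrics 27, 251–261.

Ibragimov, I. A., Has'minskii, R. Z., 1981. Statistical Estimation: Asymptotic Theory. Springer, New York.

Lehmann, E. L., Scheffé, H., 1950. Completeness, similar regions, and unbiased estimation, Part I. Sankhyā 10, 305–340.

McRobie, A., 2013a. Elemental unbiased estimators for the Generalized Pareto tail. arXiv:1304.3918.

McRobie, A., 2013b. Elemental estimators for the Generalized Extreme Value tail. arXiv:1304.4362.

McRobie, A., 2013c. Probability-matching predictors for extreme extremes. arXiv:1307.7682.

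Oorschot, J., Segers, J., Zhou, C., 2023. Tail inference using extreme U-statistics. Electron. J. Statist. 17, 1113–1159.

Pickands, J., 1975. Statistical inference using extreme order statistics. Ann. Statist. 3, 119–131.

Segers, J., 2005. Generalized Pickands estimators for the extreme value index. J. Statist. Plann. Inference 128, 381–396.

Smith, R. L., 1985. Maximum likelihood estimation in a class of nonregular cases. Biometrika 72, 67–90.

## Appendix 1: Proof of Propositions 1 and 2

Put $D_1=Z_1-Z_2$ and $D_2=Z_2-Z_3$. In either model

$$\tau:=\frac{X_1-X_2}{X_1-X_3}=\frac{Q_\xi(D_1)}{Q_\xi(D_1)-Q_\xi(-D_2)} .$$

For integers $p,q\ge1$, let $\mathbb P_{pq}$ be the law under which $D_1,D_2$ are independent exponentials with rates $p$ and $p+q$. A GPD sample has law $\mathbb P_{11}$. Define the increasing bijections

$$\ell_{pq}(x)=(p+q)\log x-p\log(1-x)$$

from $(0,1)$ to $\mathbb R$, so that $L=\ell_{11}(\tau)$. Proposition 1 is the case $p=q=1$ of the following.

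**Lemma 1.** *Under $\mathbb P_{pq}$, $\ell_{pq}(\tau)\overset d=\xi\mathcal E+\varepsilon_{pq}$ with independent terms, where*

$$m_{pq}(s):=\mathbb Ee^{s\varepsilon_{pq}}=\frac{\Gamma(1+(p+q)s)\,\Gamma(1-ps)}{\Gamma(1+qs)},\qquad-\frac1{p+q}<\operatorname{Re}s<\frac1p .$$

*Proof.* Write $\ell=\ell_{pq}$, and let $\varepsilon_{pq}$ have the law of $\ell(\tau)$ at $\xi=0$. There $\tau=D_1/(D_1+D_2)$, so

$$\mathbb P\{\varepsilon_{pq}>\ell(u)\}=\frac{p+q}{p+q+pu/(1-u)}=\frac{p+q}{u\,\ell'(u)} . \tag{8}$$

For $0<s<1/p$ this gives

$$\mathbb Ee^{s\varepsilon_{pq}}=s\int e^{sy}\,\mathbb P(\varepsilon_{pq}>y)\,dy=(p+q)s\int_0^1u^{(p+q)s-1}(1-u)^{-ps}\,du ,$$

which is the stated formula. By (8) the transform is finite throughout the strip, so the formula holds there by analyticity.

Now let $\xi\ne0$, fix $x\in(0,1)$ and put $u=xe^{-\xi D_2}$. This variable has density

$$\frac{p+q}{|\xi|\,u}\Bigl(\frac ux\Bigr)^{(p+q)/\xi},$$

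on $(0,x)$ if $\xi>0$ and on $(x,\infty)$ if $\xi<0$. The event $\tau>x$ is $e^{\xi D_1}>(1-u)/(1-x)$ if $\xi>0$, and the reverse inequality if $\xi<0$. In both cases its probability given $u$ is $\{(1-x)/(1-u)\}^{p/\xi}$ for $u<1$, and zero otherwise. Thus

$$\mathbb P_{pq}(\tau>x)=\int\frac1{|\xi|}\,e^{\{\ell(u)-\ell(x)\}/\xi}\,\frac{p+q}u\,du ,$$

the integral being over $(0,x)$ or $(x,1)$ respectively. Use (8) and substitute $\ell(u)=\ell(x)-\xi t$. The result is

$$\int_0^\infty e^{-t}\,\mathbb P\{\varepsilon_{pq}>\ell(x)-\xi t\}\,dt=\mathbb P\{\xi\mathcal E+\varepsilon_{pq}>\ell(x)\}.\qquad\square$$

For Proposition 2, choose $\delta$ in (3) with $\delta|\xi|<1$. Proposition 1 and Fubini's theorem give

$$\mathbb E\,h_g(L)=\frac1{2\pi i}\oint\frac{g(1/s)}{s(1-s\xi)}\,ds .$$

If $\xi\ne0$, the integrand is $O(s^{-2})$ at infinity. Its only singularity outside the contour is at $s=1/\xi$, with residue $-g(\xi)$. If $\xi=0$, it is analytic outside the contour and equals $g(0)/s+O(s^{-2})$ at infinity. In both cases the integral is $g(\xi)$. $\square$

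Equation (3) also shows that $h_g$ is continuous and that

$$\|h_g\|_\delta:=\sup_y|h_g(y)|\,e^{-\delta|y|}<\infty\quad\text{for every }\delta>0. \tag{9}$$

Hence all moments of $h_g(L)$ are finite and locally bounded in $\xi$.

## Appendix 2: Proof of Proposition 3

**Lemma 2.** *For all $p,q\ge1$ there is a variable $\eta_{pq}$, independent of $\varepsilon=\varepsilon_{11}$, such that $\varepsilon_{pq}\overset d=\varepsilon+\eta_{pq}$.*

*Proof.* Put $n_k(x)=1/(e^{x/k}-1)$. With $\gamma_E$ denoting Euler's constant, the classical integral for the log-gamma function is

$$\log\Gamma(1+ks)=-\gamma_Eks+\int_0^\infty(e^{-sx}-1+sx)\,n_k(x)\,\frac{dx}x .$$

For imaginary $s$ it gives

$$\log\frac{m_{pq}(s)}{m_{11}(s)}=\int_0^\infty(e^{-sx}-1+sx)(n_{p+q}-n_q-n_2+n_1)\frac{dx}x+\int_0^\infty(e^{sx}-1-sx)(n_p-n_1)\frac{dx}x .$$

Now $\partial n_k/\partial k=x^{-1}(y/\sinh y)^2$ with $y=x/(2k)$. This is positive and increasing in $k$. Therefore $n_p\ge n_1$ and

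$$n_{p+q}-n_q\ \ge\ n_{q+1}-n_q\ \ge\ n_2-n_1 .$$

By the Lévy–Khintchine formula, $m_{pq}/m_{11}$ on the imaginary axis is the characteristic function of an infinitely divisible law. $\square$

**The operators.** Put $\Lambda_{pq}=\ell_{11}\circ\ell_{pq}^{-1}$ and

$$(M_{pq}h)(y)=\mathbb E\,h\bigl(\Lambda_{pq}(y+\eta_{pq})\bigr).$$

This does not involve $\xi$, and $M_{11}$ is the identity. By Lemmas 1 and 2, for every $\xi$,

$$\mathbb E_{pq}\,h(L)=\mathbb E\,h\bigl(\Lambda_{pq}(\xi\mathcal E+\varepsilon+\eta_{pq})\bigr)=\mathbb E_{11}\,(M_{pq}h)(L). \tag{10}$$

Let $\mathcal B_\delta$ be the Banach space of continuous functions with the norm in (9), where $\delta<1/4$. Since $\ell_{11}'\le\ell_{pq}'$, the map $\Lambda_{pq}$ is 1-Lipschitz. Hence

$$|\Lambda_{pq}(y+\eta_{pq})|\le|y|+|\varepsilon|+|\Lambda_{pq}(\varepsilon+\eta_{pq})| .$$

The variable $\Lambda_{pq}(\varepsilon+\eta_{pq})$ has the law of $L$ under $\mathbb P_{pq}$ at $\xi=0$. At $\xi=0$, $L$ is a 2-Lipschitz function of $\log(D_1/D_2)$, and passing from $\mathbb P_{11}$ to $\mathbb P_{pq}$ shifts this logarithm by $\log\{(p+q)/(2p)\}$. The last term above is therefore stochastically at most $|\varepsilon|+2\log(p+q)$. The Cauchy–Schwarz inequality now gives

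$$\|M_{pq}\|_{\mathcal B_\delta\to\mathcal B_\delta}\le(p+q)^{2\delta}\,\mathbb Ee^{2\delta|\varepsilon|}. \tag{11}$$

Continuity of $M_{pq}h$ follows by dominated convergence.

**The GEV law.** In a GEV sample of size eight, the $W_i=e^{-Z_i}$ are increasing exponential order statistics. The first three have density $336\,e^{-w_1-w_2-6w_3}$. Put

$$\phi_1=W_1/W_3=e^{-D_1-D_2},\qquad\phi_2=W_2/W_3=e^{-D_2}.$$

Integrating out $W_3$ and expanding, their density on $0<\phi_1<\phi_2<1$ is

$$\frac{672}{(6+\phi_1+\phi_2)^3}=\frac{14}9\sum_{p,q\ge1}c_{pq}\;p(p+q)\,\phi_1^{p-1}\phi_2^{q-1},\qquad c_{pq}=\binom{p+q-1}p\Bigl(-\frac16\Bigr)^{p+q-2}. \tag{12}$$

The function $p(p+q)\phi_1^{p-1}\phi_2^{q-1}$ is the density of $(\phi_1,\phi_2)$ under $\mathbb P_{pq}$. Also $c_{11}=1$, while

$$\sum_{(p,q)\ne(1,1)}|c_{pq}|=\sum_{j\ge1}6^{-j}(2^{j+1}-1)=\frac45 .$$

**Inversion.** By (11) and dominated convergence, $M$ has norm below one on $\mathcal B_\delta$ for all sufficiently small $\delta$. By (9), the series (4) converges in each of these spaces, necessarily to the same function $H_g$. It satisfies $\frac{14}9(1+M)H_g=h_g$.

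Given $\xi$, take such a $\delta$ with $\delta|\xi|<1$. All sums and integrals then converge absolutely, and (12) and (10) give

$$\mathbb E_{\rm GEV}H_g(L)=\frac{14}9\sum_{p,q}c_{pq}\,\mathbb E_{pq}H_g(L)=\frac{14}9\,\mathbb E_{11}\{(1+M)H_g\}(L)=\mathbb E_{11}h_g(L)=g(\xi).\qquad\square$$

The function $H_g$ satisfies (9), and the density (12) is at most $14/9$ times that under $\mathbb P_{11}$. Hence all moments of $H_g(L)$ are finite and locally bounded in $\xi$.

## Appendix 3: Return levels for heavy tails

Let $K\ge2$ and $\xi<K$ in the GEV. Compute $L$ from eight observations and take $2K$ others. For $j=1,\dots,K$, let $\Delta_j$ be the gap between the $K$th and $(K+1)$th largest of the first $K+j$ of these, divided by $\binom{K+j}K$. Let $Y$ be the minimum of the first $K$.

Write $\Sigma_r$ for a sum of $r$ independent uniforms on $[0,1]$, so that $(1-e^{-w})^r=w^r\,\mathbb Ee^{-w\Sigma_r}$. The mean of the gap is the integral over $x$ of the probability that exactly $K$ of the $K+j$ observations exceed $x$. Substituting $x=\mu+\sigma Q_\xi(-\log w)$,

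$$\mathbb E\Delta_j=\sigma\int_0^\infty(1-e^{-w})^Ke^{-jw}w^{-\xi-1}dw=\sigma\,\Gamma(K-\xi)\,e_j(\xi),\qquad e_j(\xi)=\mathbb E(j+\Sigma_K)^{\xi-K}.$$

Similarly,

$$\mathbb EY=\mu+\sigma\,\frac{\Gamma(K-\xi)e_0(\xi)-1}\xi,\qquad e_0(\xi)=K\,\mathbb E(1+\Sigma_{K-1})^{\xi-K}.$$

All the $e_j$ are entire, and $e_0(0)=1/\Gamma(K)$.

**Lemma 3.** *The functions $e_1,\dots,e_K$ have no common complex zero.*

*Proof.* The $K$th forward difference of $x^\xi$ at $x=j$ equals $\xi(\xi-1)\cdots(\xi-K+1)\,e_j(\xi)$. At a common zero $\xi$, therefore, $n^\xi=P(n)$ for $n=1,\dots,2K$, with $P$ a polynomial of degree less than $K$.

The polynomial $P(2x)-2^\xi P(x)$ vanishes at $x=1,\dots,K$, and so vanishes identically. Since $P(1)=1$, it follows that $P(x)=x^r$ for an integer $r$. As $2K\ge3$, this gives $2^{\xi-r}=3^{\xi-r}=1$. The irrationality of $\log3/\log2$ forces $\xi=r$. But each $e_j$ is positive on the real axis. $\square$

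Finitely many entire functions without a common zero generate the unit ideal (Helmer, 1940). So there are entire $B_j$ with $\sum_{j=1}^KB_je_j=1$. Averaging $B_j(\xi)$ with $\overline{B_j(\bar\xi)}$ makes them real on the real axis. The function

$$G(\xi)=\frac1\xi\left\{\frac{c+\xi g(\xi)}{\Gamma(K-\xi)}-c\,e_0(\xi)\right\}$$

is entire. By independence and Proposition 3, the equivariant estimator

$$\hat\theta=cY+\sum_{j=1}^K\Delta_j\,H_{GB_j}(L)$$

has mean $c\,\mathbb EY+\sigma\Gamma(K-\xi)G(\xi)=c\mu+\sigma g(\xi)$. This completes part (b). $\square$

Apart from $L$, the estimators in part (b) use only order statistics that are at most the $K$th largest of their subsample. The corresponding $Z$ has upper tail $O(e^{-Kz})$, and its lower tail has exponential moments of all orders. Hence the $r$th absolute moment of $\hat\theta$ is locally bounded on $r\xi<K$.

**Necessity of an upper limit.** Let $\xi\ge N$, $\sigma=\xi$ and $\mu=1$. The observations are then $W_i^{-\xi}$, where the joint density of the unordered $W_i$ is bounded away from zero on the unit cube. For equivariant $\hat\theta$, the function $|\hat\theta(w_1^{-\xi},\dots,w_N^{-\xi})|$ is homogeneous of degree $-\xi\le-N$. It is integrable near the origin only if it vanishes almost everywhere. Translation equivariance then forces $c=0$ and $\hat\theta=0$ almost everywhere.

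## Appendix 4: Completeness

Apply the weights of $S_{ab}$ to an arbitrary function of two uniform order statistics. The mean is the integral of that function against the density

$$b(a+b)\,u_1^{a-1}u_2^{b-1},\qquad1>u_1>u_2>0. \tag{13}$$

These monomials are linearly independent. The $\binom N2$ statistics $S_{ab}$ therefore form a basis for all linear combinations of log-spacings. The independence claimed in Proposition 4 follows.

Suppose that $\sum w_{ab}S_{ab}$ is unbiased for $\xi$. Varying $\sigma$ shows that $\sum w_{ab}=0$. For $\xi=-\gamma<0$,

$$\log(X_I-X_J)=\log(\sigma/\gamma)-\gamma Z_J+\log\bigl(1-e^{-\gamma(Z_I-Z_J)}\bigr).$$

For the pair of maxima defining $S_{ab}$, the gap on the $Z$ scale has survival function $(a+b)/(a+be^t)$. Let $\nu_{ab}$ be its density, and put $\nu=\sum w_{ab}\nu_{ab}$. Unbiasedness requires

$$\Phi(\gamma)=\int_0^\infty\log(1-e^{-\gamma t})\,\nu(t)\,dt$$

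to be a constant multiple of $\gamma$. Since $\nu$ is bounded, $\Phi(\gamma)=O(1/\gamma)$, and so $\Phi\equiv0$. (This step follows the GPD argument of McRobie, 2013a.)

Let $\hat\nu$ be the Laplace transform of $\nu$. Then $\Phi(\gamma)=-\sum_{n\ge1}\hat\nu(n\gamma)/n$. Since $\hat\nu(\gamma)=O(1/\gamma)$, Möbius inversion converges absolutely and gives $\hat\nu\equiv0$. Hence

$$\sum w_{ab}\,\frac{a+b}{a+be^t}=0\quad\text{for all }t>0 .$$

As a rational function of $e^t$, each fraction depends only on $a/b$ and has its pole at $-a/b$. Thus $\sum_kw_{ka,kb}=0$ for each coprime pair $(a,b)$. The estimator is therefore a combination of the $\hat\xi_{abk}$, and taking means shows that its coefficients sum to one. The converse is immediate. $\square$

## Appendix 5: Efficiency

By equivariance take $\mu=0$ and $\sigma=1$. Let $f$ and $F$ be the density and distribution function of $Z$. Let $L_0^2$ be the space of square-integrable functions of $Z$ with mean zero.

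A square-integrable statistic $\kappa$ of $r$ observations has a Hájek projection $\psi_\kappa\in L_0^2$, defined by

$$\langle\psi_\kappa,\alpha\rangle=\mathbb E\Bigl[\kappa\sum_{i=1}^r\alpha(Z_i)\Bigr],\qquad\alpha\in L_0^2 .$$

Let $U_n$ be the U-statistic formed from the symmetrization of $\kappa$ on $n$ observations. By Hoeffding's (1948) variance formula,

$$\mathbb E\Bigl\{\sqrt n\,(U_n-\mathbb E\kappa)-n^{-1/2}\sum_{i=1}^n\psi_\kappa(Z_i)\Bigr\}^2\le C_r\,\frac{\mathbb E\kappa^2}n . \tag{14}$$

### The reference family

Let $\mathcal T_\xi\subset L_0^2$ be the span of the scores of the reference family. Along lines in that family the root density is absolutely continuous, and the information is finite and continuous. This gives differentiability in quadratic mean (Hájek, 1972; for the GEV see also Bücher and Segers, 2017, Proposition 3.2).

Consequently, if $\mathbb E\kappa^2$ is locally bounded and $\alpha$ is a score, $\langle\psi_\kappa,\alpha\rangle$ is the corresponding derivative of $\mathbb E\kappa$ (Ibragimov and Has'minskii, 1981, Section I.7). If $\kappa$ is also unbiased for $\theta$, the projection of $\psi_\kappa$ onto $\mathcal T_\xi$ is the efficient influence function $\psi^*_\xi$. Its squared norm is $V(\xi)$.

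The function $V(\xi)$ is continuous. Only $\xi=-1/2$ needs comment. Take the upper endpoint as one coordinate. As $\xi\downarrow-1/2$ its diagonal entry in $\mathcal I$ diverges, because its score grows like $e^{-\xi z}$, while all other entries converge. So $\mathcal I^{-1}$ tends to the inverse information with that endpoint fixed, bordered by zeros.

### Unbiased estimators of zero

For the GEV, take all the estimators (7), each on $k(a+b)$ observations.

For the GPD, let $\Delta_I^{(n)}$ be the gap between the $I$th and $(I+1)$th largest of the first $n$ observations. It equals $e^{\xi Z_{I+1}^{(n)}}Q_\xi(D)$, with $D$ exponential of rate $I$ and independent of $Z_{I+1}^{(n)}$. Since $\mathbb EZ_{I+1}^{(n)}=\sum_{i=I+1}^n1/i$, the statistics

$$n\bigl\{\log\Delta_I^{(n)}-\log\Delta_I^{(n-1)}\bigr\},\qquad n\ge I+2,$$

are unbiased for $\xi$.

In either model, list the pairwise differences of these estimators as $\kappa_1,\kappa_2,\dots$, with projections $\psi_1,\psi_2,\dots$. Each $\kappa_j$ is invariant, has mean zero for all $\xi$, and has locally bounded moments of all orders.

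**Lemma 4.** *For every $\xi$, the closed span of $\psi_1,\psi_2,\dots$ is the orthogonal complement of $\mathcal T_\xi$ in $L_0^2$.*

*Proof.* Each $\psi_j$ is orthogonal to $\mathcal T_\xi$, because $\mathbb E\kappa_j\equiv0$. It remains to show that any $\alpha\in L^2_0$ orthogonal to all the $\psi_j$ lies in $\mathcal T_\xi$.

*Step 1: the projection of a log-spacing.* For $\alpha\in L_0^2$, and arguments in the support of $f$, define

$$v(z)=-\frac1{f(z)}\int_{-\infty}^z\alpha f,\qquad\rho=v'+\xi v,\qquad R(z_1,z_2)=\frac{\int_{z_2}^{z_1}\rho(z)e^{\xi z}dz}{\int_{z_2}^{z_1}e^{\xi z}dz}.$$

The claim is that, for any sample size,

$$\mathbb E\Bigl[\log(X_I-X_J)\sum_i\alpha(Z_i)\Bigr]=\mathbb E\,R(Z_I,Z_J). \tag{15}$$

Suppose first that $v$ is smooth, with compact support in the interior of the support of $f$. For small $t$, the increasing map $z\mapsto z+tv(z)$ changes the density to $f\{1+t\alpha+O(t^2)\}$. It changes each log-spacing by $tR+O(t^2)$. Both remainders are uniform, so differentiating the mean log-spacing in these two ways gives (15).

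The functions $\alpha=-(fv)'/f$ obtained in this way are dense in $L_0^2$, since a function orthogonal to all of them has zero distributional derivative. The left side of (15) is continuous in $\alpha$. The joint density of $(Z_I,Z_J)$ is at most a constant times $f(z_1)f(z_2)$. It therefore suffices to prove

$$\iint_{z_1>z_2}|R|\,f(z_1)f(z_2)\,dz_1dz_2\le C\|\alpha\|. \tag{16}$$

For $z_2<z<z_1$, the weight that $R$ gives to $\rho(z)$ is at most $|\xi|+1/(z_1-z_2)$. In both models $F(1-F)\le f$. Also $f(z_1)f(z_2)\le f(z)$, because $f$ is unimodal and at most one. Splitting the integral at $z_1-z_2=1$ bounds the left side of (16) by $(|\xi|+2)\int|\rho|f$.

Finally, $\rho=-\alpha+(\xi-f'/f)v$ and $|fv|\le\|\alpha\|\sqrt{F(1-F)}$. So

$$\int|\rho|f\le\|\alpha\|\Bigl\{1+\int\bigl(|\xi|+|f'/f|\bigr)\sqrt{F(1-F)}\,dz\Bigr\},$$

and the last integral is finite in both models. This proves (16) and (15).

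*Step 2: $\rho$ is affine.* Let $\alpha$ be orthogonal to every $\psi_j$. Then $\mathbb E[\hat\xi\sum\alpha(Z_i)]$ has the same value $\lambda$ for all the listed estimators $\hat\xi$.

In the GEV, (15) then shows that

$$R(z_1+\log k,z_2+\log k)-R(z_1,z_2)-\lambda\log k$$

integrates to zero against every density (13), where $u_i=F(z_i)$. This function is integrable by (16), because shifting the pair with $a=b=1$ gives the pair with $a=b=k$. All its moments in $(u_1,u_2)$ vanish and it is continuous, so it is zero for all $z_1>z_2$.

It follows that $\rho(z+\log k)-\rho(z)=\lambda\log k$ almost everywhere. The locally integrable function $\rho(z)-\lambda z$ thus has the incommensurable periods $\log2$ and $\log3$. It is therefore constant almost everywhere.

In the GPD, put

$$r_I(z)=\int_0^\infty\{R(z+t,z)-\lambda z\}\,Ie^{-It}\,dt .$$

By (15), $\mathbb E\,r_I(Z_{I+1}^{(n)})$ is the same for all $n\ge I+1$. The density of $Z_{I+1}^{(n)}$ is proportional to $e^{-(I+1)z}(1-e^{-z})^{n-I-1}$. By uniqueness of moments, each $r_I$ is constant almost everywhere.

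Uniqueness of moments in $e^{-t}$ next shows that the function $t\mapsto R(z+t,z)-\lambda z$ is the same for almost all $z$. Letting $t\downarrow0$ at Lebesgue points of $\rho$, we again find that $\rho(z)-\lambda z$ is constant almost everywhere.

*Step 3: $\alpha$ is a score.* The three functions $v=e^{-\xi z}$, $e^{-\xi z}Q_\xi(z)$ and $e^{-\xi z}\partial_\xi Q_\xi(z)$ give $\rho=0$, $1$ and $z$ respectively. By Step 2, $e^{\xi z}v(z)$ is therefore the derivative of $\mu+\sigma Q_\xi(z)$ in some parameter direction. Then $\alpha=-(fv)'/f$ is the derivative of the log-density in that direction.

In the GPD $v(0)=0$, so the direction leaves $\mu$ fixed. In both models

$$|fv|(z)\le\|\alpha1_{(z,\infty)}\|\sqrt{1-F(z)},$$

so $v(z)=o(e^{z/2})$ as $z\to\infty$. If $\xi\le-1/2$, this gives $e^{\xi z}v(z)\to0$, and the direction leaves the upper endpoint fixed. Hence $\alpha\in\mathcal T_\xi$. $\square$

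### Proof of part (c)

Fix an integer $J\ge1$. Let $\kappa_0$ be the estimator of $\theta$ from part (a) or (b), on a fixed number of observations. In case (b), construct it with $K'=\max(K,2J+1)$ in place of $K$. Write $\psi_0$ for its projection.

For fixed values of the $Z_i$, each $\kappa_j$ with $j\ge0$ is almost surely continuous in $\xi$. It also has a bounded moment of some order above two on a neighbourhood of $[-J,J]$. So each $\psi_j$ depends continuously on $\xi$ in $L_0^2$. Define

$$V_n(\xi)=\min_{\beta\in\mathbb R^n}\Bigl\{\bigl\|\psi_0-\textstyle\sum_{j=1}^n\beta_j\psi_j\bigr\|^2+|\beta|^2/n\Bigr\}.$$

The minimum and its unique minimizer $\beta(\xi)$ are continuous on $[-J,J]$. By Lemma 4, $V_n$ decreases to $V$. Since $V$ is continuous, Dini's theorem provides an $n$ with $V_n\le V+J^{-2}$ on $[-J,J]$. Pythagoras' theorem then gives

$$\bigl\|\psi_0-\textstyle\sum_{j=1}^n\beta_j(\xi)\psi_j-\psi_\xi^*\bigr\|\le1/J,\qquad|\xi|\le J. \tag{17}$$

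For large $N$, set aside $\lfloor\sqrt N\rfloor$ observations. From them compute $\tilde\xi$, the U-statistic of (1) or (2), truncated to $[-J,J]$. In case (b), also compute $\tilde\sigma$, the U-statistic of the estimator of $\sigma$ that is unbiased for $\xi<K'$. In case (a), put $\tilde\sigma=1$. From the remaining observations compute the U-statistics $U^{(0)},\dots,U^{(n)}$ of $\kappa_0,\dots,\kappa_n$, and set

$$\hat\theta_{N,J}=U^{(0)}-\tilde\sigma\sum_{j=1}^n\beta_j(\tilde\xi)\,U^{(j)} .$$

This has the required invariance or equivariance. Wherever $\kappa_0$ has been shown to be unbiased, the coefficients $\tilde\sigma\beta_j(\tilde\xi)$ are integrable. They are independent of the $U^{(j)}$, which have mean zero. So $\hat\theta_{N,J}$ is exactly unbiased there, whether or not $|\xi|\le J$.

As $N\to\infty$, $\tilde\sigma\beta_j(\tilde\xi)\to\beta_j(\xi)$ in mean square, uniformly on $[-J,J]$. Independence, (14) and (17) then give an $N_J$ such that

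$$\Bigl\|\sqrt N(\hat\theta_{N,J}-\theta)-N^{-1/2}\sum_{i=1}^N\psi_\xi^*(Z_i)\Bigr\|_{L^2}\le\frac2J\qquad\text{for }N\ge N_J,\ |\xi|\le J. \tag{18}$$

Take the $N_J$ strictly increasing. Put $\hat\theta_N=\hat\theta_{N,J}$ for $N_J\le N<N_{J+1}$, and use the estimator of part (a) or (b) for $N<N_1$. Every $\hat\theta_N$ is unbiased on the range stated in the Theorem.

At each real $\xi$, the left side of (18) for $\hat\theta_N$ tends to zero. Since $\|\psi^*_\xi\|^2=V$, the limit of the mean square error follows, and the central limit theorem gives the normal limit. $\square$
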